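# Better Proxies, Worse Audits: How Much Can Information About a Protected Class Increase Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a protected class is unobserved, disparities are estimated from proxies, and much effort goes into improving these proxies. We ask whether an estimator can guarantee that a more informative proxy never increases its bias. We consider all estimators whose reports are consistent with the observed data. For every norm on the bias, we determine the smallest worst-case factor by which a better proxy can multiply it. For population-weighted absolute bias and $K$ classes, this factor is exactly $\lfloor K/2\rfloor$. The guarantee is therefore possible for two or three classes and impossible for four or more. Reporting the least disparity compatible with the data attains this factor. With two classes, it is essentially the only rule whose factor is finite. The usual weighted estimator has an infinite factor, and we find in closed form the greatest total distance it can travel as the proxy is repeatedly improved.

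## 1 Introduction

Lenders and health plans are often required to compare their decisions across groups whose membership they do not record. Audits then rely on proxies, such as the surname and geolocation used by the BISG method [7]. An auditor has many proxies to choose from. Counties can be replaced by census tracts, first names can be added, and some applicants can be persuaded to state their race. When two audits disagree, it is tempting to trust the one that used more information.

### 1.1 Assessing disparity with an improving proxy

Chen, Kallus, Mao, Svacha and Udell [3] derived the biases of the thresholded and weighted estimators for a fixed, correctly specified proxy model. Kallus, Mao and Zhou [12] then characterized the set of disparities compatible with such data, extending the method of bounds [4]. This set shrinks as the proxy improves. Further assumptions can narrow it [8] or reduce it to a point [14].

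The behavior of point estimates is less well understood. Awasthi et al. [1] showed that the most accurate attribute classifier need not give the best plug-in estimate. Recent work describes the distortion caused by using imputed or coarsened class labels in regressions [13, 19]. These results concern particular estimators, and leave open whether a better designed estimator would always benefit from a better proxy. To our knowledge this question has not been posed. We answer it in the setting of [3].

**Main results.**

1. For every norm, we find the least factor $C$ such that some estimator consistent with the data never has its bias multiplied by more than $C$ when the proxy is refined (Theorem 3.1). It is $\lfloor K/2\rfloor$ for total bias and $1/\sin(\pi/K)$ for Euclidean bias. For the largest error in a pairwise disparity, it exceeds one as soon as $K\ge3$.
2. The estimator that reports the least disparity is optimal for total bias (Theorem 3.3). For two classes we classify all estimators with a finite factor (Theorem 3.4).
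3. We compute the maximal total movement of the weighted estimator along a chain of proxies of any given length (Theorem 3.6).

## 2 Evaluating an estimator under refinement

An audit involves a **decision** $Y\in\{0,1\}$, with $1$ meaning approval, a **protected class** $A\in[K]=\{1,\dots,K\}$, and a finite-valued **proxy** $Z$, whose values we call cells. Throughout, we fix $K\ge2$, the shares $p_u=\mathbb P(A=u)>0$, and the approval rate $m=\mathbb EY\in(0,1)$. A *population* is any joint law of $(A,Y,Z)$ with these marginals.

The group means are $\mu(u)=\mathbb E(Y\mid A=u)$, and the demographic disparities are their differences. It is convenient to estimate the equivalent vector
$$y=(y_u)_{u\in[K]},\qquad y_u=\mathbb P(A=u,Y=1)=p_u\mu(u).$$

The *data* are the laws of $(A,Z)$ and of $(Y,Z)$. They determine $p_u(z)=\mathbb P(A=u\mid Z=z)$ and $m(z)=\mathbb E(Y\mid Z=z)$. As in [3], we study asymptotic bias with an exact proxy model. An *estimator* is an arbitrary function $T$ from data to $\mathbb R^K$, and we write $T(Z)$ for its value. We assume neither linearity nor continuity.

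**Definition 2.1.** The *identified set* $I(Z)$ is the set of values of $y$ over all populations with the given data. An estimator is *feasible* if $T(Z)\in I(Z)$ for all data.

An infeasible report can be refuted from the data that produced it. Moreover, projecting it onto $I(Z)$ brings it strictly closer, in Euclidean distance, to every possible truth.

Approvals can be allocated to classes separately in each cell, so $I(Z)$ is the Minkowski sum
$$I(Z)=\sum_z\mathbb P(Z=z)\Big\{x:\ 0\le x_u\le p_u(z),\ \sum_u x_u=m(z)\Big\}.\tag{1}$$
The bias $T(Z)-y$ of a feasible estimator lies in $H=\{v\in\mathbb R^K:\sum_uv_u=0\}$.

**Definition 2.2.** A proxy $Z'$ *refines* $Z$ if $Z$ is a function of $Z'$. Given a norm on $H$, the *inflation factor* of $T$ is the least $C\ge1$ such that
$$\|T(Z')-y\|\le C\,\|T(Z)-y\|\tag{2}$$
for every population and every refinement. If there is no such $C$, the factor is infinite.

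A factor of one means that a better proxy never hurts. Our main example of a norm is the *total bias*,
$$\|T-y\|_1=\sum_up_u\,|\hat\mu(u)-\mu(u)|,\qquad\text{where }\hat\mu(u)=T_u/p_u .$$

### 2.1 Thresholded and weighted estimators

The thresholded estimator [3] fixes $q\in[\frac12,1)$ and reports $\hat\mu_q(u)=\mathbb E[Y\mid p_u(Z)>q]$. The weighted estimator reports
$$\hat\mu_W(u;Z)=\mathbb E[p_u(Z)m(Z)]/p_u .$$
The weighted estimator is feasible, because it is correct when $A$ and $Y$ are independent given $Z$.

### 2.2 Least-disparity estimator

**Definition 2.3.** The *least-disparity estimator* $T_L(Z)$ is the minimizer of $\sum_ux_u^2/p_u$ over $x\in I(Z)$.

Equivalently, $T_L$ minimizes the between-group variance of approval rates. As a point of a polytope it is classical: it is Fujishige's lexicographically optimal base [9] and, for equal shares, the egalitarian allocation of Dutta and Ray [5].

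### 2.3 Toy examples

**Example 2.4.** Let $A\in\{1,2\}$ and $Y$ be independent fair coins, so that there is no disparity. With a constant proxy, the weighted estimator is exact. Now put the approved members of class 1 in a cell of their own. This proxy predicts class better, but the estimates become $2/3$ and $1/3$. The inflation factor is infinite.

The thresholded estimator is less stable still. Divide the same population into four cells of mass $1/4$. For each value of $Y$, take one cell with class-1 share $q$ and one with share $1-q$. Refine repeatedly by splitting off tiny single-class cells. At odd steps, leave the class-1 share just above its original value in the two large approved cells, and just below it in the two large denied cells. At even steps, do the opposite. Apart from the tiny cells, the imputed class then determines $Y$. The estimated disparity alternates between nearly $+1$ and nearly $-1$ for as many steps as we like.

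**Example 2.5.** Four classes have 100 applicants each. There are three mixed neighborhoods, shared by the pairs $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. Each has 10 applicants from each of its two classes and 10 approvals, all of which go to the higher-numbered class. Everyone else lives in a single-class neighborhood, and these have 10, 30, 50 and 80 approvals. Suppose the proxy is refined to reveal class in the neighborhood $\{2,3\}$.

| Approvals by class | Before | Total error | After | Total error |
|---|---|---|---|---|
| Truth | 10, 40, 60, 90 | | 10, 40, 60, 90 | |
| Weighted | 15, 40, 60, 85 | 10 | 15, 35, 65, 85 | 20 |
| Least-disparity | 20, 40, 60, 80 | 20 | 20, 30, 70, 80 | 40 |

The error in the middle neighborhood had been cancelling errors in the other two, and removing it doubles the total bias. The next section shows that every feasible estimator suffers such a doubling somewhere.

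## 3 Bias under refinement of the proxy

### 3.1 Arbitrary feasible estimators

For an ordering $\sigma$ of the classes, define the linear bijection $R_\sigma:\mathbb R^{K-1}\to H$ by
$$R_\sigma x=\sum_{j=1}^{K-1}x_j\,(e_{\sigma(j)}-e_{\sigma(j+1)}).$$
Thus $x_j$ is an amount of approval wrongly moved from class $\sigma(j+1)$ to class $\sigma(j)$. Inequalities between vectors are coordinatewise.

**Theorem 3.1.** *For every norm on $H$, the minimum inflation factor over all feasible estimators is*
$$C^*=\min_\sigma\ \sup_{0\le x\le x',\ x'\ne0}\frac{\|R_\sigma x\|}{\|R_\sigma x'\|}.\tag{3}$$
*Moreover, for each $C<C^*$ there are $\eta>0$ and a single finite list of populations and refinements such that every feasible $T$ has $\|T(Z')-y\|>C\|T(Z)-y\|+\eta$ on some member of the list.*

**Corollary 3.2.**

1. *For total bias, $C^*=\lfloor K/2\rfloor$.*
2. *For the Euclidean norm, $C^*=1/\sin(\pi/K)$.*
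3. *For the largest error in a demographic disparity, $\|v\|=\max_{a,b}(v_a/p_a-v_b/p_b)$, we have $C^*>1$ whenever $K\ge3$. For equal shares, $C^*=\lfloor K^2/2\rfloor/K$.*

The lower bound comes from a rigidity property. A finite inflation factor forces the estimator to depend on the data only through $I(Z)$. It also forces the estimator, on an open family of identified sets, to choose the vertex that favors the classes in one fixed order. At that vertex the cancellation of Example 2.5 can always be arranged.

The proof uses only refinements that split off single-class cells, as happens when some applicants disclose their class. The impossibility for total bias already applies to the four groups (white, Black, Hispanic, and Asian or Pacific Islander) in the mortgage study of [3].

A threshold at four also occurs for core selections in cooperative games [11]. That result concerns monotonicity of payoffs over general games with a nonempty core. Our identified sets are cores of convex games, on which that property is attainable, and our requirement concerns distance to an unknown point.

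### 3.2 Least-disparity estimator

**Theorem 3.3.** *If $Z'$ refines $Z$, then*
$$\max_u|T_L(Z')_u-y_u|\le\tfrac12\|T_L(Z)-y\|_1.\tag{4}$$
*Consequently, $T_L$ attains the optimal factor $\lfloor K/2\rfloor$ for total bias.*

For two classes, $T_L$ reports the disparity of smallest magnitude that the data allow. The next theorem shows that this conservatism cannot be avoided.

**Theorem 3.4.** *Let $K=2$, and let $I_0$ be the identified set of a constant proxy. A feasible estimator has a finite inflation factor if and only if there is a fixed $c\in I_0$ such that $T(Z)$ is always the point of $I(Z)$ nearest to $c$. The factor is then one.*

In particular, $T_L$ is the only such estimator that reports no disparity when given no proxy. Any other feasible estimator with that default can have its bias multiplied by an arbitrarily large factor.

For $K\ge4$, the obstruction lies in the constraints that the data place on unions of classes. Let $[l_u,h_u]$ be the range of $x_u$ over $I(Z)$. Let $T_B(Z)$ minimize $\sum_ux_u^2/p_u$ subject only to $l\le x\le h$ and $\sum_ux_u=m$.

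**Proposition 3.5.** *For every $K$, refinement never increases the total bias of $T_B$.*

Each group mean reported by $T_B$ is possible on its own. By Corollary 3.2, for $K\ge4$ these means must sometimes be jointly impossible.

### 3.3 Weighted estimator

The weighted estimator can move away from the truth, but it cannot oscillate indefinitely as the thresholded estimator does. Fix a class $u$. Let $s\le t$ be the two numbers $\min(p_u,1-p_u)$ and $\min(m,1-m)$, and put
$$V_k=s\Big[1-t+k\tanh\frac{\log(t/s)}{2k}\Big],\qquad V_\infty=s\Big[1-t+\frac12\log\frac ts\Big].$$

**Theorem 3.6.** *Let $k\ge1$, let $Z_0$ be constant, and let each $Z_{n+1}$ refine $Z_n$. Then*
$$\sum_{n=0}^{k}\big|\hat\mu_W(u;Z_{n+1})-\hat\mu_W(u;Z_n)\big|\le\frac{V_k}{p_u}.\tag{5}$$
*Equality is attained for all shares, all $m$ and all $k$. For every fixed joint law of $(A,Y)$, the supremum over chains of all lengths is $V_\infty/p_u$.*

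The possible movement therefore does not depend on the true disparity. For a small group it grows like $\frac12\log(1/p_u)$. With two classes, dividing (5) by $1-p_u$ gives the sharp bound for the estimated disparity.

The proof uses Burkholder's method of special functions [2]. The limiting bound $V_\infty$ is a restricted weak-type estimate for martingale transforms of the kind studied in [16, 18], and we do not claim it as a new martingale inequality. Our contribution here is the exact value for each finite $k$, together with sharpness of the limit for every joint law.

## 4 Numerical results

The values below are evaluations of the formulas in Section 3. The first table gives the smallest possible inflation factor.

| Number of classes | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Total bias | 1 | 1 | 2 | 2 | 3 |
| Euclidean bias | 1 | 1.15 | 1.41 | 1.70 | 2 |
| Largest disparity error (equal shares) | 1 | 1.33 | 2 | 2.4 | 3 |

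The second gives the maximal movement $V_k/p_u$ of a weighted group mean when $m=1/2$.

| Group share | $k=1$ | $k=2$ | $k=\infty$ |
|---|---|---|---|
| 25% | 0.83 | 0.84 | 0.85 |
| 5% | 1.32 | 1.54 | 1.65 |
| 1% | 1.46 | 2.00 | 2.46 |

For example, suppose a lender approves half of every group, and one group has share $1/32$. The construction in Appendix A.4 gives four successively better proxies under which this group's weighted approval rate is $2/3$, $1/3$, $2/3$ and $1/3$.

## 5 Conclusions

A better proxy never enlarges the set of possible disparities, but point estimates inherit this guarantee only in limited cases. With two classes, the guarantee determines the estimator up to a default value. With three, it survives for total bias but fails for the largest pairwise error. With four, every feasible estimator can have its total bias doubled.

These are worst-case statements about exact proxy models. They do not say how often refinement hurts in practice, and structural assumptions such as those of [8, 14] may exclude the bad populations. Without such assumptions, the use of more information does not establish that an audit is more accurate.

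## Appendix A Proofs for Section 3

Write $x(S)=\sum_{u\in S}x_u$. For a submodular function $f$ with $f(\emptyset)=0$, let
$$B(f)=\{x:\ x(S)\le f(S)\text{ for all }S,\ x([K])=f([K])\}.$$
We use two standard facts ([6]; [17, Ch. 44]). First, $B(f+g)=B(f)+B(g)$. Second, for each ordering $\sigma$, with $S_j=\{\sigma(1),\dots,\sigma(j)\}$, the *greedy vector* defined by $x(S_j)=f(S_j)$ for all $j$ belongs to $B(f)$.

The set in braces in (1) is $B(f)$ for the submodular function $f(S)=\min\{\sum_{u\in S}p_u(z),m(z)\}$. Hence
$$I(Z)=B(f_Z),\qquad f_Z(S)=\mathbb E\min\Big\{\sum_{u\in S}p_u(Z),\ m(Z)\Big\}.$$
By Jensen's inequality, $f_{Z'}\le f_Z$ when $Z'$ refines $Z$. A constant proxy gives $I_0=\{x:0\le x\le p,\ x([K])=m\}$.

### A.1 Proof of Theorem 3.1

**Upper bound.** Let $T(Z)$ be the greedy vector of $f_Z$ for an ordering $\sigma$ attaining (3). Then $T(Z)-y=R_\sigma x'$ and $T(Z')-y=R_\sigma x$, where
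$$0\le x_j=f_{Z'}(S_j)-y(S_j)\le f_Z(S_j)-y(S_j)=x'_j .$$
So (2) holds with $C=C^*$.

**Lower bound.** Let $T$ be feasible with finite inflation factor $C$. We now write $D,E,\dots$ for data. If $D'$ refines $D$, every $y\in I(D')$ is the truth in some population that generates both. Thus
$$\|T(D')-y\|\le C\|T(D)-y\|\qquad\text{for all }y\in I(D').\tag{6}$$
Taking $y=T(D)$ gives a form of Nash's independence of irrelevant alternatives [15]:
$$T(D)\in I(D')\ \Longrightarrow\ T(D')=T(D).\tag{7}$$
In particular, renaming cells does not change $T$.

Let $(1-\tau)D\oplus\tau E$ be the data whose cells are those of $D$ and those of $E$, kept separate, with masses scaled by $1-\tau$ and $\tau$. By (1), its identified set is $(1-\tau)I(D)+\tau I(E)$. A *copy* of a set means its image under a map $x\mapsto b+rx$ with $r>0$.

**Lemma A.1.** *$T(D)$ depends only on $I=I(D)$, so we may write $T(I)$. Every copy $J\subseteq I$ of an identified set $I$ is an identified set, and*
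$$\|T(J)-y\|\le C\|T(I)-y\|\qquad\text{for all }y\in J.\tag{8}$$

*Proof.* Suppose $I(D)=I(E)=I$, and put $D_\tau=(1-\tau)D\oplus\tau E$. By convexity, $I(D_\tau)=I$. Fix $0\le\tau<\tau+h\le1$ with $h<1/(1+C)$, and let $a=T(D_\tau)$ and $b=T(D_{\tau+h})$.

Choose populations with data $D$ and $E$, both with truth $a$. They have the same law of $(A,Y)$, so their proxies $Z$ and $\tilde Z$ can be realized together, conditionally independently given $(A,Y)$. Let $F$ be the data of the proxy $(Z,\tilde Z,A)$. It refines both $D$ and $E$, and $I(F)=\{a\}$. Therefore
$$D'=(1-\tau-h)D\oplus\tau E\oplus hF$$
refines both $D_\tau$ and $D_{\tau+h}$, and $I(D')=(1-h)I+ha$.

This set contains $a$, so $T(D')=a$ by (7). Applying (6) to $D_{\tau+h}$ and $D'$ at $y=(1-h)b+ha$ gives
$$(1-h)\|a-b\|\le Ch\|a-b\|.$$
Hence $a=b$. Finitely many such steps give $T(D)=T(E)$.

Now let $J\subsetneq I$ be a copy of $I$. The map taking $I$ to $J$ is a contraction of $I$, so it has a fixed point $w\in I$, and $J=rI+(1-r)w$. Let $D^w$ be the data of $(Z,A)$ in a population with data $D$ and truth $w$. Then $rD\oplus(1-r)D^w$ refines $D$ and has identified set $J$. So (8) follows from (6). ∎

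**Lemma A.2.** *Let $I$ and $J$ be identified sets that are copies of each other. Suppose $a=T(I)$ lies in $J$, and $J_r:=a+r(J-a)\subseteq I$ for some $r\in(0,1]$. Then $T(J)=a$.*

*Proof.* By (8) with $y=a$, we have $T(J_r)=a$. Take $r<r'\le1$ with $\rho=r/r'>C/(1+C)$, and let $b=T(J_{r'})$. The point $y=a+\rho(b-a)$ lies in $J_r$. Applying (8) to $J_r\subseteq J_{r'}$ gives
$$\rho\|b-a\|\le C(1-\rho)\|b-a\|,$$
so $b=a$. Finitely many such enlargements reach $J_1=J$. ∎

We apply these lemmas to copies of the permutohedron
$$P=\sum_{u<v}[-1,1]\,(e_u-e_v)=\{x\in H:\ x(S)\le|S|(K-|S|)\text{ for all }S\}.$$
Its vertices correspond to orderings $\sigma$. The nontrivial constraints tight at the $\sigma$-vertex are exactly those for $S_1,\dots,S_{K-1}$. The tangent cone there is therefore $\{-R_\sigma x:x\ge0\}$.

Every copy $z+rP\subseteq I_0$ is an identified set. To see this, take for each pair $u<v$ a cell with mass $2r$ of each of the two classes and approved mass $2r$. It contributes $r(e_u+e_v)+r[-1,1](e_u-e_v)$ to (1). Then add, for each $u$, a single-class cell with mass $p_u-2r(K-1)$ and approved mass $z_u-r(K-1)$. These masses are valid because $z+rP\subseteq I_0$ implies $r(K-1)\le z_u\le p_u-r(K-1)$.

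From now on, open sets and interiors are taken in the hyperplane $x([K])=m$. The interior of $I_0$ contains $mp$. Let $\mathcal Q$ be the family of copies of $P$ lying in this interior.

**Lemma A.3.** *There are an ordering $\sigma$ and a nonempty open set $W\subseteq\operatorname{int}I_0$ with the following property: if the $\sigma$-vertex of $Q\in\mathcal Q$ lies in $W$, then $T(Q)$ is that vertex.*

*Proof.* For a nonempty face $\Phi$ of $P$, possibly $P$ itself, let $\Phi(Q)$ be the relative interior of the corresponding face of $Q$. Put
$$X_\Phi=\{T(Q):\ Q\in\mathcal Q,\ T(Q)\in\Phi(Q)\}.$$
If $a\in\Phi(Q)\cap\Phi(Q')$, then $Q$ and $Q'$ have the same tangent cone at $a$, so they coincide near $a$. Lemma A.2 therefore gives, for every $Q\in\mathcal Q$,
$$a\in X_\Phi\cap\Phi(Q)\ \Longrightarrow\ T(Q)=a.\tag{9}$$

Feasibility gives $T(z+rP)\to z$ as $r\to0$. So the closures of the finitely many sets $X_\Phi$ cover $\operatorname{int}I_0$, and one of them contains a nonempty open set $W\subseteq\operatorname{int}I_0$. Fix this $\Phi$.

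We claim that (9) holds with $W$ in place of $X_\Phi$. Let $a\in W\cap\Phi(Q)$, and choose $a_n\in X_\Phi$ with $a_n\to a$. For large $n$, the set $Q_n=Q+a_n-a$ belongs to $\mathcal Q$, and $T(Q_n)=a_n$ by (9). Shrinking $Q$ about its center by suitable ratios tending to one gives copies $J_n\subseteq Q\cap Q_n$. Choose $w_n,w_n'\in J_n$ with $w_n\to a$ and $w'_n\to T(Q)$. By (8),
$$\|T(J_n)-w_n\|\le C\|a_n-w_n\|\to0,\qquad\|T(J_n)-w_n'\|\le C\|T(Q)-w'_n\|\to0 .$$
Hence $T(Q)=a$, proving the claim.

If $\Phi$ had positive dimension, then for a small copy $Q\subseteq W$ the set $\Phi(Q)$ would contain two distinct points, both equal to $T(Q)$. So $\Phi$ is a vertex. ∎

To finish the lower bound, fix $a\in W$ and $Q\in\mathcal Q$ with $\sigma$-vertex $a$. Let $0\le x\le x'$. Scale both vectors by a common small factor, so that
$$a'=a-R_\sigma(x'-x)\in W,\qquad w=a-2R_\sigma(x'-x)\in Q,\qquad a-2R_\sigma x\in Q .$$
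The copy $Q'=\frac12(Q+w)\subseteq Q$ has $\sigma$-vertex $a'$. It contains $y=a-R_\sigma x'$, which is the midpoint of $w$ and $a-2R_\sigma x$. Lemma A.3 gives $T(Q)=a$ and $T(Q')=a'$. Inequality (8) now reads $\|R_\sigma x\|\le C\|R_\sigma x'\|$. Thus $C\ge C^*$.

**The finite list.** The feasible estimators form the product $\prod_DI(D)$, which is compact by Tychonoff's theorem. Fix $C<C^*$. Consider the open sets
$$\{T:\ \|T(D')-y\|>C\|T(D)-y\|+1/n\},$$
indexed by refinements $D'$ of $D$, points $y\in I(D')$ and integers $n\ge1$. By the lower bound, they cover the product. A finite subcover gives the list and $\eta$. ∎

### A.2 Proof of Corollary 3.2

Fix an ordering and number the classes accordingly. Then $(Rx)_j=x_j-x_{j-1}$, where $x_0=x_K=0$.

*(1)* The positive and negative parts of $v\in H$ have equal mass, and one of them has at most $\lfloor K/2\rfloor$ nonzero coordinates. Therefore
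$$\|v\|_1\le2\lfloor K/2\rfloor\,\|v\|_\infty.\tag{10}$$
For $0\le x\le x'$ we have $\|Rx\|_\infty\le\max_jx'_j\le\frac12\|Rx'\|_1$, which gives the upper bound. Equality holds when $x'$ is the all-ones vector and $x$ is the indicator of the odd indices.

*(2)* The matrix $G=R^\top R$ is tridiagonal, with diagonal entries $2$ and neighboring entries $-1$. Its extreme eigenvalues are $2\pm2c$, where $c=\cos(\pi/K)$. Wielandt's inequality [10, §7.4] states that for orthogonal vectors $x,w$,
$$|x^\top Gw|\le\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\sqrt{(x^\top Gx)(w^\top Gw)} .$$
Here the ratio equals $c$. By convexity, the supremum over $0\le x\le x'$ occurs at a corner, where $x$ and $w=x'-x$ have disjoint supports. Hence
$$\|Rx'\|^2\ge\|Rx\|^2-2c\|Rx\|\|Rw\|+\|Rw\|^2\ge(1-c^2)\|Rx\|^2 .$$
For equality, split the vector $(\sin(j\pi/K))_j$ into its odd-indexed part $g$ and its even-indexed part $h$. Then $Gg=2g-2ch$ and $Gh=2h-2cg$. With $x=g$ and $x'=g+ch$, we get $\|Rx\|^2=2\|g\|^2$ and $\|Rx'\|^2=2(1-c^2)\|g\|^2$.

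*(3)* For $K\ge3$, take $x=(1,0,\dots,0)$ and $x'=(1,\varepsilon,0,\dots,0)$. For small $\varepsilon>0$,
$$\|Rx'\|=\frac1{p_1}+\frac{1-\varepsilon}{p_2}<\|Rx\| .$$
For equal shares, rescale the norm to $\max_uv_u-\min_uv_u$. If $v=Rx'$ has norm one, then
$$x'_j=\frac1K\sum_{a\le j<b}(v_a-v_b)\le\frac{j(K-j)}K .$$
Hence $\|Rx\|\le2\max_jx_j\le\lfloor K^2/2\rfloor/K$. For equality, put $j=\lfloor K/2\rfloor$. Let $v$ equal $(K-j)/K$ on the first $j$ classes and $-j/K$ on the rest, and take $x=x'_je_j$. ∎

### A.3 Proofs for Section 3.2

*Proof of Theorem 3.3.* Write $T=T_L(Z)$ and $c_u=T_u/p_u$. We first recall Fujishige's observation [9] that every set $S_\lambda=\{u:c_u\le\lambda\}$ is tight, meaning $T(S_\lambda)=f_Z(S_\lambda)$. Indeed, by first-order optimality, $T$ minimizes over $B(f_Z)$ the function
$$\sum_uc_ux_u=m\max_u c_u-\int_{\min c}^{\max c}x(S_\lambda)\,d\lambda .$$
A greedy vector makes all the $S_\lambda$ tight at once, so every minimizer does too.

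Let $T'=T_L(Z')$ and $\varepsilon=\frac12\|T-y\|_1=\max_S(T-y)(S)$. We show that $T'_u-y_u\le\varepsilon$. This is clear if $T'_u\le T_u$. Otherwise, put $\lambda=T_u/p_u$ and
$$S=\{v:T_v\le\lambda p_v\},\qquad S'=\{v:T'_v\le\lambda p_v\},\qquad d=T-T'.$$
Then $u\in S\setminus S'$. Tightness gives
$$T(S)=f_Z(S)\ge f_{Z'}(S)\ge T'(S),\qquad T'(S')=f_{Z'}(S')\ge y(S').$$
Also $d>0$ on $S'\setminus S$ and $d<0$ on $S\setminus S'$. It follows that
$$d(S')=d(S)+d(S'\setminus S)-d(S\setminus S')\ge-d_u .$$
Consequently,
$$\varepsilon\ge(T-y)(S'\cup\{u\})\ge d(S')+T_u-y_u\ge T'_u-y_u .$$

Replacing $Y$ by $1-Y$ transforms the truth and the identified sets by $x\mapsto p-x$, and changes the objective only by a constant. The same argument then gives $y_u-T'_u\le\varepsilon$. This proves (4), and (10) gives the inflation factor. ∎

*Proof of Theorem 3.4.* Identified sets are now intervals on a line. The point of $I$ nearest to $c$ lies between $c$ and the truth $y\in I$, and it moves toward $y$ as $I$ shrinks. So these estimators have factor one.

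Conversely, let $T$ have a finite factor, and put $c=T(I_0)$. Feasibility determines $T$ on singletons. Every other subinterval $I$ is a copy of $I_0$, so Lemma A.1 applies. If $c\in I$, then (8) gives $T(I)=c$. Suppose $c\notin I$ and $a=T(I)$ is not the endpoint nearest to $c$. Let $J$ be the segment from $c$ to $a$. Since $c\in J$, we have $T(J)=c$. But the points of $J$ close to $a$ lie in $I$, so Lemma A.2 gives $T(J)=a$, a contradiction. ∎

*Proof of Proposition 3.5.* Refinement tightens the $2K$ bounds $l_u,h_u$. Tighten them one at a time, noting that $y$ satisfies every intermediate system. If the current minimizer satisfies the new bound, nothing changes.

Otherwise the new minimizer lies on the new bound, since if it did not, it would be a local and hence global minimizer of the old problem. The affected coordinate thus moves by some $d>0$ toward its true value without passing it, and its error falls by $d$.

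By Lagrange duality, each minimizer has the form $x_v=\operatorname{median}(l_v,\lambda p_v,h_v)$ for a scalar $\lambda$. The other coordinates have unchanged bounds, so they all move in the same direction. Their movements total $d$, so their errors rise by at most $d$ in total. ∎

### A.4 Proof of Theorem 3.6

Put $\alpha_n=p_u(Z_n)$, $\beta_n=m(Z_n)$ and $c_n=\mathbb E\alpha_n\beta_n$. The pair $(\alpha_n,\beta_n)$ is a martingale in $[0,1]^2$, and (5) states that $\sum_{n=0}^k|c_{n+1}-c_n|\le V_k$. Set
$$\Delta=\tanh\frac{\log(t/s)}{2k},\qquad\theta=\frac{1-\Delta^2}2,\qquad g(z)=z-2\theta\operatorname{artanh}z,\qquad\kappa=g(\Delta).$$
The function $g$ increases on $[0,\Delta]$ from $0$ to $\kappa$, and $g'(\Delta)=0$.

For $(\alpha,\beta)\in[0,1]^2$, let $\underline s\le\underline t$ be the two numbers $\min(\alpha,1-\alpha)$ and $\min(\beta,1-\beta)$. Define the continuous function
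$$U(\alpha,\beta)=\underline s\,(1-\underline t)+\theta\,\underline s\log(\underline t/\underline s),$$
with value zero when $\underline s=0$.

**Lemma A.4.** *There is a concave function $G$ on $[0,1]^2$ with $U+\alpha\beta\le G\le U+\alpha\beta+\kappa\underline s$.*

*Proof.* Let $\beta^*=(1+\Delta)/2$. On the triangle $\Lambda=\{\alpha\le\min(\beta,1-\beta)\}$, define
$$G=\begin{cases}\alpha\,[1+\kappa+\theta\log(\beta/\alpha)],&\beta\le\beta^*,\\[2pt]\alpha\,[2\beta+\theta\log((1-\beta)/\alpha)],&\beta\ge\beta^*.\end{cases}$$
On $\Lambda$ we have $\underline s=\alpha$ and
$$U+\alpha\beta=\alpha\,\big[1+g\big((2\beta-1)_+\big)+\theta\log(\beta/\alpha)\big].$$
So $G$ is obtained by replacing the term in $g$ with $\kappa$ when $\beta\le\beta^*$. This proves both inequalities on $\Lambda$, and shows that the two pieces join with matching first derivatives.

The first piece is concave, being a linear function plus a multiple of the perspective of the logarithm. The Hessian of the second piece has diagonal entries $-\theta/\alpha$ and $-\theta\alpha/(1-\beta)^2$, and off-diagonal entry $2-\theta/(1-\beta)$. Its determinant is $4(\theta/(1-\beta)-1)$, which is nonnegative because $1-\beta\le(1-\Delta)/2\le\theta$. Hence $G$ is concave on $\Lambda$.

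Both $\underline s$ and $U+\alpha\beta-(\alpha+\beta)/2$ are invariant under reflection in either diagonal of the square. Extend $\tilde G=G-(\alpha+\beta)/2$ to the square by these reflections. The two inequalities persist. The outward derivatives of $\tilde G$ on the diagonal sides of $\Lambda$ are as follows.

- On $\alpha=\beta$, we have $(\partial_\alpha-\partial_\beta)\tilde G=1+\kappa-2\theta\ge0$.
- On $\alpha=1-\beta$ with $\beta\le\beta^*$, we have $(\partial_\alpha+\partial_\beta)\tilde G=\kappa+\theta\big(\log\frac\beta\alpha-1+\frac\alpha\beta\big)\ge0$.
- On $\alpha=1-\beta$ with $\beta\ge\beta^*$, we have $(\partial_\alpha+\partial_\beta)\tilde G=1-2\theta\ge0$.

So along any line avoiding the center of the square, the slope can only drop when the line crosses a diagonal. Concavity on the whole square follows by continuity. ∎

**Upper bound.** Write $U_n=\mathbb E\,U(\alpha_n,\beta_n)$. The function $\underline s$ is concave, so $\mathbb E\,\underline s(\alpha_n,\beta_n)\le s$. Jensen's inequality for $G$ then gives
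$$U_{n+1}+c_{n+1}\le U_n+c_n+\kappa s .$$
Applying this also to $(\alpha_n,1-\beta_n)$ yields
$$|c_{n+1}-c_n|\le U_n-U_{n+1}+\kappa s.\tag{11}$$
Two $[0,1]$-valued variables with means $\alpha$ and $\beta$ have expected product between $(\alpha+\beta-1)_+$ and $\min(\alpha,\beta)$. Their covariance is therefore at most $\underline s(1-\underline t)\le U(\alpha,\beta)$ in absolute value. Conditioning on $Z_k$ gives $|c_{k+1}-c_k|\le U_k$. Adding (11) for $n=0,\dots,k-1$, we obtain
$$\sum_{n=0}^k|c_{n+1}-c_n|\le U_0+k\kappa s=s(1-t+k\Delta)=V_k,$$
where we used $2k\operatorname{artanh}\Delta=\log(t/s)$.

**Sharpness.** The sum is unchanged if either of the events $\{A=u\}$ and $\{Y=1\}$ is complemented, or if the two are exchanged. So assume $p_u=s\le m=t\le\frac12$. Let $r=(t/s)^{1/k}$, so that $\Delta=(r-1)/(r+1)$.

Choose events $B_1\supseteq\dots\supseteq B_k\supseteq\{A=u\}$ whose approved and denied masses are
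$$(tr^{1-n},\,tr^{-n})\ \text{ for odd }n,\qquad(tr^{-n},\,tr^{1-n})\ \text{ for even }n .$$
With independent randomization, this is possible for any joint law of $(A,Y)$: both masses are nonincreasing in $n$, start at most at $t\le1-t$, and never fall below $s$.

Let $Z_n$ record membership in $B_1,\dots,B_n$. All of class $u$ lies in the cell $B_n$, so $\hat\mu_W(u;Z_n)$ is the approval rate in $B_n$. This is $(1+\Delta)/2$ for odd $n$ and $(1-\Delta)/2$ for even $n$. The first $k$ steps therefore move the estimate by
$$\frac{1+\Delta}2-t+(k-1)\Delta=\frac{V_k}s-\frac{1+\Delta}2 .$$
Take a population with $\mu(u)=0$ if $k$ is odd and $\mu(u)=1$ if $k$ is even. Revealing $\{A=u\}$ at the last step adds $(1+\Delta)/2$, which gives equality in (5).

Finally, take an arbitrary joint law, with $\mu=\mu(u)$, and let $k$ be even. Then $B_k$ has approved mass $s$. Its approved nonmembers and its denied members therefore both have mass $s(1-\mu)$. Let $Z_{k+1}$ split $B_k$ into three cells: these two sets together, the approved members, and the rest. The estimate rises from $(1-\Delta)/2$ to $(1+\mu)/2$. Revealing $\{A=u\}$ then lowers it to $\mu$. These two steps again add $(1+\Delta)/2$, so the chain has total movement $V_k/s$. Since $V_k\le V_\infty$ and $V_k\to V_\infty$, the supremum over all chains is $V_\infty/p_u$. ∎
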